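# Exponentially Accurate Tracking in Multiple Shooting Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *Multiple Shooting Layer* (MSL) can be trained with one Newton iteration per gradient step. Massaroli et al. (2021) proved that one such iteration, started from an exact root, leaves an error $O(\eta^2)$ in the learning rate $\eta$. We determine the best accuracy that this budget allows. For analytic models, an explicit linear filter of past shooting parameters lowers the error to $\exp(-(\pi R/m-o(1))/\eta)$, where $R$ is a radius of analyticity and $m$ bounds the gradient. The bound holds at every step after an initial transient, with gradients computed from the inexact shooting parameters. No deterministic method with the same access to the flows improves the constant $\pi R/m$. We also obtain the optimal rate under finite smoothness and extend tracking to mini-batches.

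## 1 Introduction

> *It has been written that the shortest and best way between two truths of the real domain often passes through the imaginary one.* (Hadamard, 1945)

MSLs evaluate a neural differential equation in parallel across time by solving a root-finding problem. Their largest speedups come from *fixed point tracking*, in which each training step applies one Newton iteration to the output of the previous step. Theorem 1 of Massaroli et al. (2021) bounds the resulting error by $M\eta^2$. It concerns one full-batch step from an exact root, and its constant depends on the number of shooting intervals. For roots moving along a prescribed smooth path, prediction–correction methods now reach any fixed polynomial order (Kamijima et al., 2025). We ask how small the error can be made when, as in training, the path itself responds to the errors.

**■ Exponential accuracy from one Newton iteration.** Changing only the initial guess makes the error exponentially small in $1/\eta$, with no extra evaluation of the vector field. The obstacle is that an exponentially accurate predictor amplifies past errors exponentially. We construct predictors whose amplification is just absorbed by the quadratic convergence of Newton's method.

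**■ Optimality and mini-batches.** A lower bound matches the constant in the exponent. It also shows that extra regularity is needed: with one derivative in the parameters, the order $\eta^2$ cannot be improved. Both bounds cover $K$ mini-batches visited cyclically. For arbitrarily reshuffled epochs, we obtain an error below every power of $\eta$ with $1+o(1)$ Newton iterations per step on average.

## 2 Tracking Multiple Shooting Layers

Each mini-batch $i\in\{1,\dots,K\}$ defines an initial value problem
$$\dot z=f^i_\theta(t,z),\qquad z(0)=z^i_0,\qquad t\in[0,T],$$
with $z\in\mathbb R^{n_z}$ and $\theta\in\mathbb R^{n_\theta}$. Full-batch training is the case $K=1$. Fix a grid $0=t_0<\dots<t_N=T$, and let $\phi_n$ be the flow from $t_n$ to $t_{n+1}$ for the current batch and parameter. The exact root is $B_i^*(\theta)=(z(t_0),\dots,z(t_N))$. We write $|\cdot|$ for the Euclidean norm and $\|B\|=\max_n|b_n|$ for $B=(b_0,\dots,b_N)$.

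The Newton iteration $B^+=\mathcal N^i_\theta(B)$ is
$$b_0^+=z_0^i,\qquad b^+_{n+1}=\phi_n(b_n)+\mathsf D\phi_n(b_n)(b_n^+-b_n).\tag{2.1}$$
It needs one *sweep*, meaning one parallel evaluation of all the pairs $(\phi_n(b_n),\mathsf D\phi_n(b_n))$.

Let $\mathcal G_i(\theta,B)$ be the gradient that the backward pass returns from shooting parameters $B$. Put $G_i(\theta)=\mathcal G_i(\theta,B_i^*(\theta))$ and $\bar G=K^{-1}\sum_iG_i$. A *filter* of order $k$ is a real vector $a=(a_0,\dots,a_k)$ with $a_0=1$.

> **Definition 1 (Tracking MSL).** Step $p\ge0$ uses batch $i_p=1+(p\bmod K)$ and belongs to epoch $\lfloor p/K\rfloor$. Epoch $0$ is initialized with $B_p=B^*_{i_p}(\theta_p)$. Each later step selects a filter $a$ and computes
> $$\hat B_p=-\sum_{j=1}^ka_jB_{p-jK},\qquad B_p=\mathcal N^{i_p}_{\theta_p}(\hat B_p).$$
> Every step ends with $\theta_{p+1}=\theta_p-\eta\,\mathcal G_{i_p}(\theta_p,B_p)$. The *tracking error* is $e_p=\|B_p-B^*_{i_p}(\theta_p)\|$.

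The scheme of Massaroli et al. is $K=1$ and $a=(1,-1)$. We write $\tau=K\eta$.

**Assumptions.** Our standing assumption is the following.

- **(H)** The iterates $\theta_p$ lie in a set $\Theta\subseteq\mathbb R^{n_\theta}$. For $\theta\in\Theta$, the field $f^i_\theta$ and its first two $z$-derivatives are continuous, and these derivatives have norm at most $\ell$. Moreover, $|\mathcal G_i(\theta,B)-G_i(\theta)|\le\ell\|B-B_i^*(\theta)\|$ whenever $\|B-B_i^*(\theta)\|\le1$.

Regularity in $\theta$ is measured in one of two ways.

- **(H$_r$)** On the real $R$-neighborhood of $\Theta$, the maps $B_i^*$ and $G_i$ are $C^r$ for an integer $r\ge1$. Their derivatives of orders $1,\dots,r$ have norm at most $\beta$, and $|G_i|\le m$.
- **(H$_{\rm an}$)** The maps $B_i^*$ and $G_i$ extend holomorphically to $\Theta_R=\{\theta\in\mathbb C^{n_\theta}:\operatorname{dist}(\theta,\Theta)<R\}$, where $\|B_i^*\|\le\beta$ and $|G_i|\le m$. The set $\Theta$ is forward invariant under $\dot\xi=-\bar G(\xi)$.

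Together, (H) and (H$_1$) are a quantitative form of the hypotheses of Massaroli et al. A *constant* depends only on $T,\ell,\beta,m,R$ and on $r$ or the exponent $\sigma$ below. It has no further dependence on $p$, $\eta$, $K$, the grid or the dimensions.

## 3 Realization of Tracking MSLs

### 3.1 Forward Model

**Binomial filters.** Polynomial extrapolation of order $k$ uses $a_j=(-1)^j\binom kj$. The *ramp to order $\bar k$* uses, in epoch $q\ge1$, the binomial filter of order
$$k_q=\min\{\lceil q/4\rceil,\bar k\}.$$
Under (H$_r$), the schedule is the ramp to order $r$, continued indefinitely.

**Outer filters.** Under (H$_{\rm an}$), fix a target exponent $0<\sigma<\pi R/m$. Choose $\rho<R/m$ and $0<\varepsilon\le1/320$ with $(1-8\varepsilon)\pi\rho\ge\sigma$. Set
$$\lambda=\rho/\tau,\qquad \bar k=\lfloor\lambda/32\rfloor,\qquad k_*=\lceil\lambda/\sqrt\varepsilon\rceil.$$
For $0<x<1$, define
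$$P_x(\zeta)=\exp\Big(-\frac{2\lambda}{\pi}\sum_{n\ge1}\frac{1-\cos n\pi x}{n^2}\,\zeta^n\Big)=\sum_{j\ge0}\mathsf a_j\zeta^j.\tag{3.1}$$
The *outer filter at level $x$* is $a_j=\mathsf a_j\,e^{-\varepsilon\pi j^2/\lambda}$ for $0\le j\le k_*$. Its coefficients can be computed before training.

**Self-starting schedule.** Let $x_0=1/40$ and
$$x_{l+1}=2x_l-x_l^2-3\varepsilon.\tag{3.2}$$
Let $l_*$ be the first index with $x_{l_*+1}>1-8\varepsilon$. Since $x(1-x)\ge4\varepsilon$ on $[8\varepsilon,1-8\varepsilon]$, we have $x_{l+1}\ge x_l+\varepsilon$ for $l\le l_*$, and so $l_*\le1/\varepsilon$. The schedule has three parts.

1. Run the ramp to order $\bar k$ for $4\bar k+k_*$ epochs.
2. For $l=0,\dots,l_*-1$, use the outer filter at level $x_l$ for $k_*$ epochs.
3. Use the outer filter at level $x_{l_*}$ from then on.

**Intuition.** Along exact training, the successive roots of one batch have amplitude about $e^{-\lambda|\omega|}$ at frequency $\omega$. Binomial filters of every order have gain one at $\omega=\pi/3$, so they miss a component of size $e^{-\pi\lambda/3}$. The outer filter is shaped to the whole spectrum and to the noise level. From past errors $e^{-\pi\lambda x}$, it predicts to within about $e^{-\pi\lambda(x-x^2/2)}$. Newton's method squares this error, so $x$ becomes $2x-x^2$. This map drives $x$ to $1$.

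### 3.2 Properties of Tracking MSLs

**One-step inference throughout training.** The following is our main result.

**Theorem 1 (Exponential fixed-point tracking).** *Assume (H), and use the schedules of Section 3.1.*

*(i) If (H$_{\rm an}$) holds and $0<\sigma<\pi R/m$, there are constants $\tau_0,C>0$ such that, for $K\eta\le\tau_0$,*
$$e_p\le\exp\Big(-\frac{\sigma}{K\eta}\Big)\qquad\text{for all }p\ge C/\eta.$$

*(ii) If (H$_r$) holds, there are constants $\tau_0,M>0$ such that, for $K\eta\le\tau_0$,*
$$e_p\le M(K\eta)^{2r}\qquad\text{for all }p\ge4rK.$$

*In both cases, $e_p\le M'(K\eta)^2$ for all $p\ge0$, with a constant $M'$.*

The proof is in Appendix A.1. Its main step places the *discrete* gradient iterates exactly on a holomorphic curve, defined up to imaginary time almost $R/m$.

**Optimality.** A *one-sweep method* is any deterministic procedure of the following form. At step $p$ it knows $\theta_0,\dots,\theta_p$, the results of its earlier sweeps, and even the exact roots of all earlier steps. It chooses a point $\hat B_p$ and receives the sweep at that point, for batch $i_p$ and parameter $\theta_p$. It then outputs any $B_p$. Its memory and computation are unrestricted.

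**Theorem 2 (Lower bounds).** *Fix $R,m,\eta>0$, integers $p\ge K\ge1$, and a grid of $[0,2]$ containing $1$. For every one-sweep method:*

*(i) some problem satisfying (H) and (H$_{\rm an}$), with $\ell=\beta=2$, has*
$$e_p\ge\frac13\exp\Big(-\frac{\pi R}{mK\eta}\Big);$$

*(ii) if $mK\eta\le1$, some problem satisfying (H) and (H$_r$), with $\ell=2$ and $\beta$ depending only on $r$, has $e_p\ge\frac13(mK\eta)^{2r}$.*

*One can take $n_\theta=1$ and $n_z=(p+1)N+2$. If the method outputs the Newton iterate of $\hat B_p$, then $n_z=2$ suffices.*

Thus $\pi R/m$ and $2r$ are the optimal dimension-free exponents. The proof, in Appendix A.2, also shows that a transient of order $1/\eta$ is unavoidable in Theorem 1(i).

**Numerical scaling.** Each step costs one sweep and one linear combination of stored outputs. The schedule stores $rK$ outputs under (H$_r$), and $Kk_*=O(1/\eta)$ outputs under (H$_{\rm an}$). As in Massaroli et al., the analysis assumes exact flows and exact arithmetic. Outer filters have large coefficients, so finite precision limits the usable level $x$. The threshold $\tau_0$ is not optimized and deteriorates as $\ell T$ grows.

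## 4 Applications

### 4.1 Analytic Neural Vector Fields

Let $f_\theta$ be a multilayer perceptron with $\tanh$ or softplus activations, or a linear plant controlled by such a network. Let the loss $L_i(\theta,B)$ be real analytic. Take for $\mathcal G_i$ the implicit gradient formula of Massaroli et al. (2021, Theorem 2), evaluated at the current $B$. Suppose that training stays in a compact sublevel set $\Theta$ of the exact mean loss.

The activations have bounded first and second derivatives, and $\mathcal G_i$ is smooth, so (H) holds. Solutions of analytic ODEs depend analytically on parameters. Compactness then supplies $R,m,\beta$, and sublevel sets are invariant under gradient flow. Hence (H$_{\rm an}$) holds and Theorem 1(i) applies.

The gradient must be evaluated at the corrected point $B_p$. Differentiating through the single Newton iteration generally incurs an error of first order in the prediction error, and is not covered by (H).

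### 4.2 Reshuffled Mini-Batches

The cyclic order matters. Appendix B shows that one exchange of two batches can force an error of order $\eta^2$ on every one-sweep method. A vanishing proportion of extra iterations removes this obstruction.

**Theorem 3 (Tracking under reshuffling).** *Assume (H) and (H$_{\rm an}$). Let $K\ge2$, and let each epoch visit the batches in an arbitrary order, with epoch $0$ initialized exactly. For $\eta$ below a threshold depending only on $K,T,\ell,\beta,m,R$, there is an online scheme with*
$$e_p\le\exp\Big(-\frac{\log^2(1/\eta)}{13\log K}\Big)\qquad\text{for all }p.$$
*It averages at most $1+\eta^{1/5}$ Newton iterations per step on each successive block of $\lceil\eta^{-1/2}\rceil$ steps.*

We do not claim that this rate is optimal.

## 5 Related Work

**Multiple shooting and parallel Newton methods.** Iteration (2.1) and its quadratic convergence are classical (Chartier and Philippe, 1993). Its use for tracking during training is due to Massaroli et al. (2021), and the real-time iteration of Diehl et al. (2005) is a precursor in control. Gonzalez et al. (2025) and Lu et al. (2026) relate the convergence of parallel Newton methods on a fixed problem to the stability of the dynamics.

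**Prediction–correction.** A tangent predictor followed by a Newton correction gives error $O(h^4)$ for sampling period $h$ (Dontchev et al., 2013; Simonetto et al., 2016). The closest work is Kamijima et al. (2025); see also Bastianello et al. (2023). They use binomial filters to predict a prescribed $C^r$ path with error $O(h^r)$, provided the corrector contracts by a factor below $1/(2^r-1)$. A Newton corrector squares this error. The order in Theorem 1(ii) is therefore known for prescribed paths, and our additions there are the feedback through training and the lower bound. The principal new result is the sharp exponential rate. Polynomial warm starts have also been used for implicit force fields (Maeß et al., 2026).

**Analytic tools.** Prediction by an outer function is the Szegő–Kolmogorov construction (Grenander and Szegő, 1958). Demanet and Townsend (2019) study extrapolation of analytic functions from noisy samples. Holomorphic solutions of difference equations with small step were constructed by Fruchard and Schäfke (2001). Lemma 3 is a dimension-free version, proved with a splitting in the manner of Lazutkin (see Gelfreich, 1999).

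Theorem 2 combines Blaschke products, which are standard in optimal recovery, with a resisting oracle (Nemirovski and Yudin, 1983). Theorem 3 uses a discrete Chen–Fliess expansion (Fliess, 1981) and determinant doubling as in Abbasi-Yadkori et al. (2011).

## 6 Conclusion

With one sweep per training step, the optimal worst-case tracking error is $\exp(-(\pi R/m+o(1))/(K\eta))$ for analytic MSLs. It has order $(K\eta)^{2r}$ for $C^r$ models. Linear prediction followed by the usual Newton iteration attains both rates. These results are theoretical and concern a constant learning rate. Sharp rates for parareal corrections and for random batch orders are not settled here.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- N. Bastianello, R. Carli, A. Simonetto. Extrapolation-based prediction-correction methods for time-varying convex optimization. *Signal Processing*, 2023. arXiv:2004.11709.
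- P. Chartier, B. Philippe. A parallel shooting technique for solving dissipative ODE's. *Computing* 51, 1993.
- L. Demanet, A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.*, 2019. arXiv:1605.09601.
- M. Diehl, H. G. Bock, J. P. Schlöder. A real-time iteration scheme for nonlinear optimization in optimal feedback control. *SIAM J. Control Optim.* 43, 2005.
- A. L. Dontchev, M. I. Krastanov, R. T. Rockafellar, V. M. Veliov. An Euler–Newton continuation method for tracking solution trajectories of parametric variational inequalities. *SIAM J. Control Optim.* 51, 2013.
- M. Fliess. Fonctionnelles causales non linéaires et indéterminées non commutatives. *Bull. Soc. Math. France* 109, 1981.
- A. Fruchard, R. Schäfke. Analytic solutions of difference equations with small step size. *J. Difference Equ. Appl.* 7, 2001.
- V. Gelfreich. A proof of the exponentially small transversality of the separatrices for the standard map. *Comm. Math. Phys.* 201, 1999.
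- X. Gonzalez, L. Kozachkov, D. Zoltowski, K. Clarkson, S. Linderman. Predictability enables parallelization of nonlinear state space models. *NeurIPS*, 2025.
- U. Grenander, G. Szegő. *Toeplitz Forms and Their Applications*. 1958.
- J. Hadamard. *The Psychology of Invention in the Mathematical Field*. 1945.
- T. Kamijima, N. Marumo, A. Takeda. A simple yet highly accurate prediction-correction algorithm for time-varying optimization. arXiv:2504.05798, 2025.
- Z. Lu et al. Towards a modern theory of time parallelization for nonlinear ODEs. arXiv:2612.35749, 2026.
- J. Maeß et al. Implicit machine learning force fields accelerate molecular dynamics simulations. arXiv:2607.29158, 2026.
- S. Massaroli, M. Poli, S. Sonoda, T. Suzuki, J. Park, A. Yamashita, H. Asama. Differentiable multiple shooting layers. *NeurIPS*, 2021. arXiv:2106.03885.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. 1983.
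- A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, A. Ribeiro. A class of prediction-correction methods for time-varying convex optimization. *IEEE Trans. Signal Process.* 64, 2016.

---

# Supplementary Material

## A Proofs

The letter $C$ denotes constants that may change from line to line. Throughout A.1, $\tau$ is below a sufficiently small constant.

### A.1 Proof of Theorem 1

Let $\Psi_i=\mathrm{id}-\eta G_i$ be an exact gradient step. Let $\Phi_i$ be the composition of $K$ exact steps in cyclic order, beginning with batch $i$. A filter has *defect at most $\alpha$* if
$$\Big\|\sum_{j=0}^ka_jB_i^*\big(\Phi_i^{k-j}(\theta)\big)\Big\|\le\alpha\qquad\text{for all }i\text{ and all }\theta\in\Theta.$$
Put $S=1$ under (H$_r$), and $S=1+\rho/\sqrt\varepsilon$ under (H$_{\rm an}$). Every scheduled filter satisfies $(k+1)\tau\le S$.

**Lemma 1 (One training step).** *With $c=\max\{1,\frac12\ell Te^{2\ell T}\}$,*
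$$\|\mathcal N^i_\theta(B)-B_i^*(\theta)\|\le c\,\|B-B_i^*(\theta)\|^2\qquad(\theta\in\Theta).\tag{A.1}$$
*There are also constants $c_1,\delta_0>0$ with the following property. Suppose step $p$ uses a filter $a$ of order $k\le S/\tau$ and defect at most $\alpha$. If $e_n\le\delta\le\delta_0$ for $p-kK\le n<p$, then*
$$e_p\le c\,(\alpha+c_1|a|_1\delta)^2,\qquad\text{where }|a|_1=\sum_j|a_j|.\tag{A.2}$$

*Proof.* Let $h_n=t_{n+1}-t_n$. The first and second variational equations give $\|\mathsf D\phi_n\|\le e^{\ell h_n}$ and $\|\mathsf D^2\phi_n\|\le\ell h_ne^{2\ell h_n}$. Subtracting $b^*_{n+1}=\phi_n(b_n^*)$ from (2.1) and using Taylor's theorem gives
$$|b^+_{n+1}-b^*_{n+1}|\le e^{\ell h_n}|b_n^+-b_n^*|+\tfrac12\ell h_ne^{2\ell h_n}|b_n-b_n^*|^2.$$
Iterating from $b_0^+=b_0^*$ proves (A.1).

The maps $B_i^*$ and $G_i$ have a common Lipschitz constant $\ell'$ on balls of radius $R/2$ centered in $\Theta$. Under (H$_{\rm an}$), this follows from Cauchy's estimate. Let $\tilde\theta_n$ follow exact gradient steps from $\tilde\theta_{p-kK}=\theta_{p-kK}$. While $|\theta_n-\tilde\theta_n|\le R/2$, assumption (H) gives
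$$|\theta_{n+1}-\tilde\theta_{n+1}|\le(1+\eta\ell')|\theta_n-\tilde\theta_n|+\eta\ell\delta.$$
For a small enough $\delta_0\le1$, induction therefore yields
$$|\theta_n-\tilde\theta_n|\le S\ell e^{\ell'S}\delta\le R/2\qquad(p-kK\le n\le p).\tag{A.3}$$

Put $i=i_p$ and $c_1=1+\ell'S\ell e^{\ell'S}$. In the identity
$$B_i^*(\theta_p)-\hat B_p=B_i^*(\theta_p)+\sum_{j=1}^ka_jB_{p-jK},$$
replace $B_i^*(\theta_p)$ by $B_i^*(\tilde\theta_p)$, and each $B_{p-jK}$ by $B_i^*(\tilde\theta_{p-jK})$. Each vector changes by at most $c_1\delta$, and the resulting sum has norm at most $\alpha$. Now apply (A.1). ∎

**Lemma 2 (Binomial filters).** *There is a constant $c_2$ such that the binomial filter of order $k$ has defect at most $c_2\tau4^{1-k}$ under (H$_{\rm an}$), for $k\le\bar k$. Under (H$_r$), it has defect at most $c_2\tau^k$ for $k\le r$.*

*Proof.* Write $\Delta h=h\circ\Phi_i-h$. The quantity to be bounded is $(\Delta^kB_i^*)(\theta)$.

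Assume (H$_{\rm an}$). Let $\|h\|_s$ be the supremum of $\|h\|$ on the closed complex ball of radius $s$ about $\theta$. Put $s_0=R/(2k)$. The map $\Phi_i$ moves points by at most $m\tau\le s_0/2$. For $s_0\le s\le R/2$, Cauchy's estimate gives
$$\|\Delta h\|_{s-s_0}\le\frac{2m\tau}{s_0}\|h\|_s=\frac{4km\tau}{R}\|h\|_s.\tag{A.4}$$
So the defect is at most $\beta(4km\tau/R)^k$. Since $4km\tau/R\le1/8$ and $k\le2^{k-1}$, this is at most $(4\beta m/R)\,\tau4^{1-k}$.

Assume (H$_r$). For $1\le j\le r$, let $[h]_j$ be the largest supremum norm of the derivatives of $h$ of orders $1,\dots,j$ on a real ball about $\theta$. We shrink the radius by $m\eta$ at each composition. The chain rule gives $[h\circ\Psi_i]_j\le(1+C\eta)[h]_j$. Also,
$$h\circ\Psi_i-h=-\eta\int_0^1\mathsf Dh(\,\cdot-s\eta G_i)\,G_i\,ds$$
has derivatives of orders $0,\dots,j-1$ bounded by $C\eta[h]_j$. Telescoping over the $K$ steps of an epoch bounds the same derivatives of $\Delta h$ by $C\tau e^{C\tau}[h]_j$. Apply this for $j=k,\dots,1$. ∎

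For the next two lemmas, assume (H$_{\rm an}$). Put $d=(R/m-\rho)/4$ and
$$Q=\{s\in\mathbb C:\ -d<\operatorname{Re}s<2S+d,\ \ |\operatorname{Im}s|<\rho+d\}.$$

**Lemma 3 (Holomorphic interpolation of gradient descent).** *For every $i$ and $\theta\in\Theta$, there is a holomorphic map $\vartheta:Q\to\Theta_R$ with $\vartheta(0)=\theta$ and $\vartheta(s+\tau)=\Phi_i(\vartheta(s))$ whenever $s,s+\tau\in Q$.*

*Proof. Step 1: a summation operator.* We construct a linear operator $\Sigma$ on bounded holomorphic maps $g:Q\to\mathbb C^{n_\theta}$ such that
$$\Sigma g(s+\tau)-\Sigma g(s)=\tau g(s),\qquad\sup_Q|\Sigma g|\le C\sup_Q|g|.\tag{A.5}$$
Let $\chi$ be a smooth function of $\operatorname{Re}s$, equal to $0$ for $\operatorname{Re}s\le0$ and to $1$ for $\operatorname{Re}s\ge1$. On the strip $|\operatorname{Im}s|<\rho+d$, define
$$v(s)=\frac{e^{-s^2}}{\pi}\iint_Q\frac{e^{w^2}g(w)\,\bar\partial\chi(w)}{s-w}\,dA(w).$$
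The kernel $1/(\pi s)$ is a locally integrable fundamental solution of $\bar\partial$. Hence $v$ is continuous, $\bar\partial v=g\,\bar\partial\chi$, and $|v(s)|\le Ce^{-(\operatorname{Re}s)^2}\sup|g|$.

Set $g_+=\chi g-v$ and $g_-=(1-\chi)g+v$, extending each product by zero where its cutoff vanishes. Within the strip, $g_+$ is holomorphic for $\operatorname{Re}s<2S+d$, and $g_-$ is holomorphic for $\operatorname{Re}s>-d$. Both satisfy a Gaussian bound of the same form as $v$, and $g_++g_-=g$ on $Q$. Therefore
$$\Sigma g(s)=\tau\sum_{j\ge1}g_+(s-j\tau)-\tau\sum_{j\ge0}g_-(s+j\tau)$$
satisfies (A.5).

*Step 2: the gradient flow in complex time.* Let $\dot\xi=-\bar G(\xi)$ with $\xi(0)=\theta$. By invariance, $\xi(t)\in\Theta$ for $t\ge0$. Cauchy's existence theorem extends $\xi$ to each disc $|s-t|<R/m$, with $|\xi(s)-\xi(t)|\le m|s-t|$. These extensions agree on overlaps by uniqueness.

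Every point of $Q+[0,1]$ is within $\rho+2d$ of $[0,\infty)$. So $\xi$ maps this set into $\Theta_{R-2md}$. On $\Theta_{R-md/2}$, Cauchy's estimates bound the first two derivatives of every $G_i$ by constants. It follows that
$$\Phi_i=\mathrm{id}-\tau\bar G+O(\tau^2)\qquad\text{on }\Theta_{R-md}.$$
Let $Y'=-\mathsf D\bar G(\xi)Y$ with $Y(0)=I$. By Gronwall's inequality along segments, $Y$ and $Y^{-1}$ are bounded by constants on $Q+[0,1]$. So are $\xi''$ and $Y''$.

*Step 3: correction to an exact orbit.* For $s\in Q$ and $|u|\le2\sqrt\tau$, Taylor expansion gives
$$\Phi_i\big(\xi(s)+Y(s)u\big)=\xi(s+\tau)+Y(s+\tau)u+O(\tau^2+\tau|u|^2).$$
Thus the holomorphic map
$$E(s,u)=\frac1\tau\Big(Y(s+\tau)^{-1}\big[\Phi_i(\xi(s)+Y(s)u)-\xi(s+\tau)\big]-u\Big)$$
is bounded by $C\tau$. By Cauchy's estimate, it is $C\sqrt\tau$-Lipschitz in $u$ for $|u|\le\sqrt\tau$.

On the complete space of holomorphic maps $u:Q\to\mathbb C^{n_\theta}$ with $\sup|u|\le\sqrt\tau$, consider
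$$u\longmapsto\Sigma E(\cdot,u(\cdot))-\big(\Sigma E(\cdot,u(\cdot))\big)(0).$$
By (A.5), this maps the space into itself and is a contraction. Its fixed point satisfies $u(0)=0$ and $u(s+\tau)=u(s)+\tau E(s,u(s))$. Then $\vartheta=\xi+Yu$ has the required properties. ∎

**Lemma 4 (Outer filters).** *Let $y=x-x^2/2$. The outer filter at level $x$ satisfies $|a|_1\le(k_*+1)e^{\pi\lambda(x-y)}$ and has defect at most $16\beta k_*e^{-\pi\lambda(y-\varepsilon)}$.*

*Proof.* For $|\omega|\le\pi$, we have the Fourier series
$$\min\{|\omega|,\pi x\}=\pi y-\frac2\pi\sum_{n\ge1}\frac{1-\cos n\pi x}{n^2}\cos n\omega.$$
The function $P_x$ is holomorphic in the unit disc and continuous on its closure. By (3.1),
$$|P_x(e^{\mathrm i\omega})|=\exp\big(\lambda\min\{|\omega|,\pi x\}-\pi\lambda y\big).\tag{A.6}$$
Hence $|\mathsf a_j|\le e^{\pi\lambda(x-y)}$, which proves the first claim.

Write $k=k_*$, take $\vartheta$ from Lemma 3, and set
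$$h(w)=e^{-\varepsilon\pi w^2/\lambda}B_i^*\big(\vartheta((k+w)\tau)\big),\qquad F(\omega)=\sum_{|j|\le k}h(j)e^{-\mathrm ij\omega}.$$
The map $h$ is holomorphic near the rectangle $|\operatorname{Re}w|\le k+\frac12$, $|\operatorname{Im}w|\le\lambda$. The residue theorem on this rectangle gives
$$F(\omega)=\oint h(w)\,\frac{e^{-\mathrm i\omega w}}{1-e^{-2\pi\mathrm iw}}\,dw.$$
Let $0\le\omega\le\pi$.

- On the horizontal sides, $\|h\|\le\beta e^{\varepsilon\pi\lambda}$. The fraction has modulus at most $2e^{-\lambda\omega}$ on the lower side, and at most $2e^{-\lambda(2\pi-\omega)}\le2e^{-\lambda\omega}$ on the upper side.
- On the vertical sides, $\|h\|\le\beta e^{\varepsilon\pi\lambda-\pi\lambda}$, because $\varepsilon k^2\ge\lambda^2$. The fraction has modulus $e^{\omega\operatorname{Im}w}/(1+e^{2\pi\operatorname{Im}w})\le1$.

The sides have lengths $2k+1$ and $2\lambda\le2k$. The same argument applied to $h(-w)$ covers negative $\omega$. Thus
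$$\|F(\omega)\|\le16\beta k\,e^{\varepsilon\pi\lambda-\lambda|\omega|}\qquad(|\omega|\le\pi).\tag{A.7}$$
Finally, $P_x$ contains only nonnegative powers, so
$$\sum_{j=0}^ka_jB_i^*(\Phi_i^{k-j}(\theta))=\sum_{j=0}^k\mathsf a_jh(-j)=\frac1{2\pi}\int_{-\pi}^{\pi}P_x(e^{-\mathrm i\omega})F(\omega)\,d\omega.$$
Multiplying (A.6) and (A.7) proves the second claim. ∎

*Proof of Theorem 1. Step 1: the ramp.* Under (H$_{\rm an}$), put $\alpha_k=c_2\tau4^{1-k}$. Under (H$_r$), put $\alpha_1=c_2\tau$ and $\alpha_k=c_3\tau^k$ for $2\le k\le r$, where $c_3=\max\{c_2,16cc_1c_2^2\}$. These numbers bound the defects by Lemma 2. For small $\tau$ they decrease in $k$, and $4c\alpha_1^2\le\delta_0$.

With $k'=\max\{1,\lceil3(k-1)/4\rceil\}$, we have
$$4cc_1\,2^k\alpha_{k'}^2\le\alpha_k.\tag{A.8}$$
Under (H$_{\rm an}$), this follows from $2^k\alpha_{k'}^2\le2c_2\tau\alpha_k$. Under (H$_r$), it follows from the choice of $c_3$ when $k=2$, and from $2k'>k$ otherwise.

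Set $k_0=1$. We show by induction on $p$ that, during the ramp,
$$e_p\le4c\,\alpha_{k_q}^2,\qquad q=\lfloor p/K\rfloor.\tag{A.9}$$
Epoch $0$ is exact. For $q\ge1$, let $k=k_q$, so that $q\ge4k-3$. The preceding $kK$ steps lie in epochs of index at least $3(k-1)$, whose orders are at least $k'$. Their errors are therefore at most $4c\alpha_{k'}^2$. Now (A.2) and (A.8) give $e_p\le c(2\alpha_k)^2$.

This proves (A.9). Part (ii) follows, as does the quadratic bound during the ramp.

*Step 2: the outer filters.* Under (H$_{\rm an}$), the last $k_*$ epochs of the ramp have order $\bar k$. Since $(\log16)/32>\pi/40$, their errors satisfy
$$e_p\le4cc_2^2\tau^2\,16^{2-\lambda/32}\le e^{-\pi\lambda x_0}\le\min\{\delta_0,\tau^2\}.$$

Suppose step $p$ uses level $x_l$, and the preceding $k_*K$ errors are at most $e^{-\pi\lambda x_l}$. With $y=x_l-x_l^2/2$, Lemmas 1 and 4 give
$$e_p\le c\Big(16\beta k_*e^{-\pi\lambda(y-\varepsilon)}+c_1(k_*+1)e^{-\pi\lambda y}\Big)^2\le C\lambda^2e^{-\pi\lambda(2y-2\varepsilon)}\le e^{-\pi\lambda x_{l+1}}.$$
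The last inequality uses (3.2) and $C\lambda^2\le e^{\varepsilon\pi\lambda}$.

Since $x_{l+1}>x_l$, the supposition persists as long as level $x_l$ is used. After $k_*$ epochs it holds with $x_{l+1}$ in place of $x_l$. By induction, every step at the final level satisfies
$$e_p\le e^{-\pi\lambda(1-8\varepsilon)}\le e^{-\sigma/\tau}.$$
That level starts after $1+4\bar k+(l_*+1)k_*\le C/\tau$ epochs, hence after at most $C/\eta$ steps. All errors after the ramp are at most $\tau^2$. ∎

### A.2 Proof of Theorem 2

*The problems.* Take $\Theta=\mathbb R$, $\theta_0=0$ and the loss $-m\theta$. Then $\mathcal G_i\equiv-m$ and $\theta_n=nm\eta$. All initial states are zero, and batches other than $i_p$ have zero vector field.

Let $\psi=\log\cosh$. Let $\chi$ be smooth and supported in $(0,1)$, with $0\le\chi\le2$ and $\int\chi=1$. For batch $i_p$, write $z=(u,v)$ with $v$ scalar, and set
$$\dot u=\chi(t)\,\Pi(\theta)\,\nu,\qquad\dot v=\pm\chi(t-1)\,\psi(\langle\nu,u\rangle).\tag{A.10}$$
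Here $\nu$ is a unit vector. The function $\Pi$ satisfies $|\Pi|\le1$ and vanishes at the parameters of all earlier visits to this batch. Assumption (H) holds with $\ell=2$, and $v(2)=\pm\psi(\Pi(\theta))$.

We claim that, for some $\nu$ and some sign,
$$e_p\ge\psi(\Pi(\theta_p))\ge\Pi(\theta_p)^2/3.\tag{A.11}$$
The second inequality follows from $\psi(s)\ge s^2/2-s^4/12$.

*Arbitrary methods.* Run the method on the zero vector field, up to and including its choice of $\hat B_p$. It queries at most $(p+1)N$ states. Since $u$ has dimension $(p+1)N+1$, we can choose $\nu$ orthogonal to all their $u$-components.

We have $\psi(0)=\psi'(0)=0$, and $\Pi$ vanishes at the earlier visits. So, before step $p$, both problems (A.10) return the same sweeps and roots as the zero field. The method therefore chooses the same $\hat B_p$ for both. The sweep at step $p$ does not depend on the sign either, so the two outputs coincide. The two exact values of $v(2)$ are opposite, which proves (A.11).

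*Newton outputs.* Take $u$ scalar, the plus sign, and $\nu=\pm1$. The two histories agree before step $p$, so the queried components $\hat u_n$ agree. By (2.1),
$$v_N^+=\sum_{n:\,1\le t_n<2}w_n\Big[\psi(\hat u_n)+\psi'(\hat u_n)\big(\nu\Pi(\theta_p)-\hat u_n\big)\Big],\qquad w_n=\int_{t_n}^{t_{n+1}}\chi(t-1)\,dt.$$
By convexity, the average of each bracket over $\nu=\pm1$ is at most $\psi(0)=0$. The exact value is $\psi(\Pi(\theta_p))$ for both choices. This proves (A.11) with $n_z=2$.

*Part (i).* With $q=\lfloor p/K\rfloor$, choose
$$\Pi(\theta)=\prod_{j=1}^q\tanh\frac{\pi(\theta-\theta_{p-jK})}{4R}.$$
This function is holomorphic and bounded by $1$ for $|\operatorname{Im}\theta|<R$. The function $\psi$ is holomorphic and bounded by $1$ on the unit disc. So (H$_{\rm an}$) holds with $\beta=2$.

Put $\kappa=\pi m\tau/(4R)$. Since $\log\coth$ is decreasing and $\int_0^\infty\log\coth s\,ds=\pi^2/8$,
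$$-\log\Pi(\theta_p)=\sum_{j=1}^q\log\coth(j\kappa)\le\frac1\kappa\int_0^{q\kappa}\log\coth s\,ds\le\frac{\pi R}{2m\tau}.$$
Together with (A.11), this proves (i). If $p\eta\to0$, then $q\kappa\to0$, and the same estimate gives $e_p\ge\frac13e^{-o(1)/\tau}$. A fixed positive exponent therefore requires order $1/\eta$ steps.

*Part (ii).* Take a smooth $\varphi$ supported in $(-1,1)$, with $0\le\varphi\le\varphi(0)=1$. Choose
$$\Pi(\theta)=(m\tau)^r\,\varphi\Big(\frac{\theta-\theta_p}{m\tau}\Big).$$
Its derivatives up to order $r$ are bounded in terms of $r$ alone, so (H$_r$) holds. Now apply (A.11). ∎

## B Additional Theoretical Results

### B.1 A Single Exchange of Batches

Take $K=n_\theta=2$, $\Theta=\mathbb R^2$ and $\theta_0=0$. Give batch $i$ the loss $-m\theta^{(i)}$. Run one or more epochs in the order $(1,2)$, and then one epoch in the order $(2,1)$.

For batch $1$, use (A.10) with $\Pi(\theta)=\tanh(\pi(\theta^{(2)}-\theta^{(1)})/(8R))$. This function is holomorphic and bounded by $1$ on $\Theta_R$. It vanishes at every visit to batch $1$ except the last. At that visit, the argument for (A.11) gives $e_p\ge\frac13\tanh^2(\pi m\eta/(8R))$.

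### B.2 Proof of Theorem 3

Here constants may also depend on $K$, and $\eta$ is small. Put
$$W=\lceil\eta^{-1/2}\rceil,\qquad k=\Big\lfloor\frac{\log(1/\eta)}{4\log K}\Big\rfloor,\qquad\mu=\eta^{k/3}.$$
It suffices to maintain $e_p\le\mu$. Divide the steps after epoch $0$ into blocks of length $W$, and consider the block starting at $p_0$.

*Features of the batch order.* At step $p$, let $w$ be the word $i_{p_0}\cdots i_{p-1}$. For each word $u$ of length $|u|<k$, let $v_p(u)$ be $W^{-|u|}$ times the number of occurrences of $u$ as a subsequence of $w$. The vector $v_p$ has dimension $D\le K^k\le\eta^{-1/4}$, and $|v_p|\le\sum_{j\ge0}1/j!\le3$.

Let $\tilde\theta_p$ follow exact steps from $\theta_{p_0}$. It stays within $mW\eta\le R/4$ of $\theta_{p_0}$. Write $\Delta_jh=h\circ\Psi_j-h$ and $\Delta_u=\Delta_{u_1}\cdots\Delta_{u_{|u|}}$. Then
$$B_i^*(\tilde\theta_p)=\big[(1+\Delta_{w_1})\cdots(1+\Delta_{w_{|w|}})B_i^*\big](\theta_{p_0}).$$
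Apply the estimate behind (A.4), shrinking the radius by $R/(4k)$ each time. This gives $\|\Delta_uB_i^*\|\le\beta(Ck\eta)^{|u|}$ within distance $R/4$ of $\theta_{p_0}$, for $|u|\le k$.

Expand the product. Group the terms with at least $k$ differences by the positions of their last $k$ differences. There are at most $W^k$ groups. Each sums to some $\Delta_uB_i^*$ with $|u|=k$, evaluated on the exact orbit. The remaining terms are linear in $v_p$. Since $CkW\eta\le\eta^{1/3}\le1/(2K)$, we obtain
$$\|B_i^*(\tilde\theta_p)-H_iv_p\|\le\beta\mu,\qquad\|H_i\|\le2\beta,\tag{B.1}$$
where $H_iv=\sum_{|u|<k}v(u)W^{|u|}(\Delta_uB_i^*)(\theta_{p_0})$ does not depend on $p$.

*The scheme.* Each batch keeps a set $\mathcal A$ of *anchor* steps, emptied at the start of each block. For the current batch $i$, let $\Gamma=\mu^2I+\sum_{n\in\mathcal A}v_nv_n^\top$.

- If $v_p^\top\Gamma^{-1}v_p\le1$, put $\gamma_n=v_n^\top\Gamma^{-1}v_p$. Apply one Newton iteration to $\hat B_p=\sum_{n\in\mathcal A}\gamma_nB_n$.
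- Otherwise, apply $\lceil\log_2k\rceil$ Newton iterations to the latest output for this batch, and add $p$ to $\mathcal A$.

*Accuracy.* Suppose that all earlier errors are at most $\mu$. The argument for (A.3) gives $|\theta_n-\tilde\theta_n|\le C\mu$ for $p_0\le n\le p$. In the first case,
$$v_p-\sum_n\gamma_nv_n=\mu^2\Gamma^{-1}v_p,\qquad\sum_n\gamma_n^2+\mu^2|\Gamma^{-1}v_p|^2=v_p^\top\Gamma^{-1}v_p\le1.$$
Thus $|v_p-\sum_n\gamma_nv_n|\le\mu$ and $\sum_n|\gamma_n|\le\sqrt W$. By (B.1), $\|\hat B_p-B_i^*(\theta_p)\|\le C\sqrt W\mu$. Then (A.1) gives $e_p\le CW\mu^2\le\mu$.

In the second case, the batch was last visited fewer than $2K$ steps earlier. The starting error is therefore at most $C\eta$. Repeated use of (A.1) gives $e_p\le(cC\eta)^k\le\mu$.

*Cost.* Each new anchor multiplies $\det\Gamma$ by $1+v_p^\top\Gamma^{-1}v_p>2$. The determinant starts at $\mu^{2D}$ and never exceeds $(\mu^2+9W)^D$. So each batch has at most
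$$D\log_2(1+9W/\mu^2)\le C\eta^{-1/4}\log^2(1/\eta)$$
anchors per block. A block therefore uses at most $W+C\eta^{-1/4}\log^3(1/\eta)\le(1+\eta^{1/5})W$ Newton iterations. ∎
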